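# Restarted Untrained Neural Nets for Snapshot Compressive Imaging: Why the Loop Beats End-to-End Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In snapshot compressive imaging (SCI), an untrained network can be fitted to the snapshot end-to-end, or refitted repeatedly inside a projection loop. The loop performs better in experiments, and its advantage has been attributed to local minima. We ask whether the advantage survives when there are no local minima, and prove that it does. In the tangent regime with kernel $K$, end-to-end fitting interpolates with $K$, a warm-started loop with $I-e^{-tK}$, and a restarted loop with $e^{tK}$, where $t$ is the inner training time. For the standard two-layer convolutional generator, end-to-end fitting has a positive error floor on every moving scene, regardless of sensor resolution and stopping time. The restarted loop, with the same generator, recovers every square-integrable scene to any accuracy at high resolution, for any number of frames. With a sufficiently wide filter, it also attains the minimax exponent on all Sobolev classes with one choice of parameters, whereas end-to-end fitting saturates at smoothness three.

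## 1 Introduction

An SCI camera multiplies each of $B$ video frames by a mask and records the sum. Recovery therefore requires a model of the scene. Untrained neural networks (UNNs), such as the deep image prior (DIP) [4], supply one without training data. They are used in two ways.

**End-to-end (E2E) fitting:** The weights are trained until the masked output matches the snapshot.

**Iterative fitting:** A data-consistency step produces a complete video, the network is fitted to that video, and the two steps alternate.

Zhao, Chen, Yuan and Jalali [1] implement both with the same bagged networks. Their iterative algorithm, SCI-BDVP, averages 29.41 dB on noise-free benchmarks, against 28.31 dB for its E2E counterpart. They treat the two as solvers of one optimization problem, and prefer the loop because direct descent can become trapped in local minima.

On this view, the difference should disappear for networks whose training problem is convex. This leads to our question: *can the loop recover videos that no end-to-end fit of the same network recovers, even when optimization is not an obstacle?*

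### 1.1 Contributions of this Work

**Theoretical:** We answer the question affirmatively in the tangent regime. We identify the estimator computed by each method (Theorem 3.1). For a convolutional generator with filter half-width $s$, we prove a relative E2E error floor of order $\min(1,B/s^2)^3$ (Theorem 4.2). We then show that the restarted loop removes this floor on every scene (Theorem 4.3). Finally, we give upper and lower rates with matching exponents for both methods (Theorem 4.4).

**Algorithmic:** We show that the gain comes from resetting the weights. Without a skip connection, a warm-started loop obeys the same floor as E2E fitting. For the restarted loop, we bound the error after finitely many iterations, allowing any over-parameterized architecture, bagging, a skip connection and noise (Theorem 3.4).

### 1.2 Notations

Pixels form the torus $(\mathbb Z/m\mathbb Z)^2$, and $n=m^2$. For $x\in\mathbb R^{nB}$, the time profile of pixel $j$ is $x(j)\in\mathbb R^B$. As in [1], $\bar x_B$ repeats the mean frame of $x$. We call $x^\circ=x-\bar x_B$ the *motion* of $x$.

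The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\dagger$ denotes the pseudoinverse. The unitary spatial Fourier transform is $\mathcal F$. Frequencies $\xi$ lie in $(-\pi,\pi]^2$, with $|\xi|=\max_i|\xi_i|$, and $L_\Omega$ projects onto $|\xi|\le\Omega$. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

## 2 Related Work

**UNNs for SCI.** Recovery guarantees for SCI originate in [2] and were extended to binary masks in [1, 3]. Bagged DIP is due to [5]. These guarantees, like the projected-gradient analysis of [6], assume a low-complexity range and an oracle that optimizes over it. They do not separate the two uses of a network.

**Over-parameterized networks.** We use the tangent regime of [7, 8] and the generator of Heckel and Soltanolkotabi [9], who bound its E2E error under Gaussian measurements. Long, Peng and Wu [10] prove that noiseless kernel regression saturates. They trace this to the representer theorem and show that spectral regularization cannot remove it. Our lower bounds have the same origin, but hold for each video and track the number of frames. Our upper bounds show that restarting passes this barrier without changing the network.

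**Linear denoisers and transformed kernels.** Plug-and-play with a symmetric linear denoiser $W$ corresponds to the penalty $W^{-1}-I$ [11]. Early-stopped gradient flow corresponds to a penalty involving a matrix exponential [12]. Theorem 3.1 is a short consequence of these ideas. Explicit spectral transformations of kernels appear in [13, 14]. Our proofs also borrow bump functions and local polynomial reproduction from scattered-data approximation [15], and effective dimensions from ridge regression (see [10]). To our knowledge, the separation between restarted, warm-started and E2E fitting is new.

## 3 Restarted DIP for the SCI inverse problem

### 3.1 SCI inverse problem

Let $B\ge2$ and $p\in(0,1)$. Pixel $j$ has a code $D_j\in\{0,1\}^B$, and all code entries are i.i.d. $\mathrm{Bern}(p)$. The snapshot is
$$y=Hx+z,\qquad (Hx)_j=\langle D_j,x(j)\rangle,$$
where $z\sim\mathcal N(0,\sigma^2I)$ is independent of the masks. Put $P=H^\dagger H$, $Q=I-P$, and
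$$\mu=\frac{1-p-(1-p)^B}{B-1}.$$

### 3.2 Three ways to fit one network

In the tangent regime, a network with zero initial output is $g_\theta=J(\theta-\theta_0)$, and its kernel is $K=JJ^\top$. We assume that $K$ does not depend on the masks and that $K\succ0$, so the network can express every video. Remark 4.1 realizes this model by a ReLU network.

Starting from output $v_0$, gradient flow on $\frac12\|v-g_\theta\|^2$ reaches $v_0+W(v-v_0)$ at time $t>0$, where
$$A=e^{-tK},\qquad W=I-A.$$
The time $t$ is always chosen independently of the masks.

**E2E fitting** runs gradient flow on $\frac12\|y-Hg_\theta\|^2$ from $\theta_0$.

**The loop** starts at $x_0=H^\top y$. For $\tau=1,\dots,T$, it computes
$$x^G_\tau=x_{\tau-1}+H^\dagger(y-Hx_{\tau-1}),\qquad x_\tau=\alpha x^G_\tau+(1-\alpha)x^P_\tau .$$
Here $\alpha\in[0,1)$, and $x^P_\tau$ is the output after fitting $x^G_\tau$ for time $t$. This is Algorithm 1 of [1], with its generalized alternating projection step and without the auxiliary measurement term in the inner loss. There are two ways to initialize the inner fit:

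- *Restart* from $\theta_0$, so that $x^P_\tau=Wx^G_\tau$.
- *Warm start* from the previous weights, so that $x^P_\tau=x^P_{\tau-1}+W(x^G_\tau-x^P_{\tau-1})$, with $x_0^P=0$. For this variant we take $\alpha=0$.

Averaging a bag of $N$ restarted networks replaces $A$ by $N^{-1}\sum_l e^{-tK_l}$. A member that works on separate patches has a block-diagonal $K_l$.

### 3.3 Theoretical analysis

#### 3.3.1 Limits and exact recovery

For $G\succ0$, let $\mathcal I_G(y)=GH^\top(HGH^\top)^\dagger y$ be the interpolant with kernel $G$. Put $\Gamma=A^{-1}-I$.

**Theorem 3.1.** *For every mask and every $y$:*

1. *E2E fitting converges to $\mathcal I_K(y)$.*
2. *The warm-started loop converges to $\mathcal I_{I-e^{-tK}}(y)$.*
3. *For every $\alpha\in[0,1)$, the restarted loop, bagged or not, converges to*
$$x^G_\infty=\mathcal I_{A^{-1}}(y),\qquad x^P_\infty=(\Gamma^{-1}+P)^{-1}H^\dagger y. \tag{1}$$

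Thus one restarted network interpolates with $e^{tK}$, and a bag interpolates with the harmonic mean of the $e^{tK_l}$. Exponentiation has the following consequence for any architecture.

**Corollary 3.2.** *Let $\mathcal V$ be spanned by the eigenvectors of $K$ with eigenvalue at least $\lambda$. If $H$ is injective on $\mathcal V$, then $\mathcal I_{e^{tK}}(Hx)\to x$ as $t\to\infty$, for every $x\in\mathcal V$.*

Injectivity is necessary even for a decoder that knows $\mathcal V$, and the loop does not need to know it. Long inner training therefore gives exact recovery here, provided the outer loop is run to convergence.

Call an estimator *span-type with kernel $G$* if it always lies in $\operatorname{range}(GH^\top)$. Its coefficients may depend on anything, including $x$.

E2E iterates are span-type with kernel $K$, because the gradient of any loss depending on $Hg_\theta$ lies in $\operatorname{range}(J^\top H^\top)$. This remains true with arbitrary step sizes, momentum, minibatches, weight decay toward $\theta_0$, oracle stopping, and averaging of runs with the same kernel. The warm-started outputs $x^P_\tau$ are span-type with kernel $W$ (Section 5.2).

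**Theorem 3.3.** *Let $\hat x$ be span-type with kernel $K$ or $I-e^{-tK}$. For every $x$,*
$$\mathbb E\|\hat x-x\|^2\ge\frac{1-p}{\operatorname{cond}(K)^2}\|x\|^2 .$$
*If $\hat x$ is span-type with kernel $K=K_0\otimes I_B$, and each row of $K_0$ has at most $R$ nonzero entries, then also*
$$\mathbb E\|\hat x-x\|^2\ge\Big(1-\frac R{B-1}\Big)\|x-\bar x_B\|^2 .$$

So E2E fitting has positive risk on every nonzero video. When $B\gg R$, it cannot appreciably improve on repeating the mean frame.

#### 3.3.2 Finitely many iterations and noisy measurements

Define
$$F=\mu\Gamma(I+\mu\Gamma)^{-1},\qquad \delta_t=\frac{\|(I-F)x\|}{\sqrt{nB}},\qquad k_t=nB\max_j\|F_{jj}\|,$$
where $F_{jj}$ is the $B\times B$ block of pixel $j$.

We have $I-F=A(\mu I+(1-\mu)A)^{-1}$, and $Ax$ is the residual after fitting the clean video for time $t$. Hence $\delta_t$ is a representation error. The quantity $k_t$ is an effective number of parameters. It equals $\operatorname{tr}F$ for the generator of Section 4.

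**Theorem 3.4.** *Consider the restarted loop, bagged or not. There is an event $\mathcal E$, determined by the masks, with $\Pr(\mathcal E^c)\le nB\exp(-\mu nB/(8k_t))$, such that for every $x$ and $T$,*
$$\Big(\frac{\mathbb E[\|x^P_T-x\|^2\mathbf 1_{\mathcal E}]}{nB}\Big)^{1/2}\le 9\sqrt{1+\frac{Bp}{1-p}}\,\delta_t+\frac{6\sigma}{\mu B}\sqrt{\frac{k_t}{pnB}}+e^{-(1-\alpha)\mu(T-1)/3}\frac{\|x\|}{\sqrt{nB}} .$$

For $1/B\le p\le1/2$ we have $\mu B\ge1/3$, so the requirement is $k_t\ln(nB)\le cn$. The square-root factor multiplying $\delta_t$ is the one in [1, Theorem 3.1]. Here, however, the bound concerns an actual iterate, and the network may have arbitrarily many weights.

## 4 Convolutional generators for video SCI

Fix an integer $s$ with $2\le s\le m/4$. Let $u(i)\propto(s-|i|)_+$ be the unit-norm triangular filter, and let $U$ be circular convolution with $u\otimes u$. The generator of [9], with one output channel per frame, is
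$$g_\Theta=\operatorname{ReLU}(U\Theta)V.$$
The matrix $\Theta\in\mathbb R^{n\times w}$ is trained, and $V\in\{\pm w^{-1/2}\}^{w\times B}$ has fixed random signs. Put
$$\rho=(u*u)\otimes(u*u),\qquad \kappa=\frac{\rho\,(\pi-\arccos\rho)}{2\pi}.$$
Throughout this section, $K$ is framewise convolution with $\kappa/\sum_j\kappa(j)$, and $\lambda(\xi)$ is its symbol. The normalization only rescales time and gives $\|K\|=\lambda(0)=1$.

**Remark 4.1.** Initialize $\Theta=a\Theta_0$ with standard Gaussian $\Theta_0$. Duplicate the hidden channels in pairs with opposite rows of $V$, so that the initial output vanishes. No activation changes sign within distance $a\min_{j,l}|(U\Theta_0)_{jl}|$ of the initialization. For large $a$, the network is therefore exactly affine on any given ball around it.

Its kernel converges to convolution with $\kappa$ as $w\to\infty$, by the law of large numbers. Finitely many loop iterations depend continuously on the kernels used. So does $\operatorname{dist}(x,\operatorname{range}(KH^\top))$ when $K\succ0$. For fixed $n$, our model is thus the limit $a\to\infty$, then $w\to\infty$, of the ReLU network, even if every restart draws fresh weights.

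**Theorem 4.2.** *Let $\hat x$ be span-type with kernel $K$ or $I-e^{-tK}$. For every $x$, $p$ and $\sigma$,*
$$\mathbb E\|\hat x-x\|^2\ge c\min\Big(1,\frac B{s^2}\Big)^3\,\|L_{1/\sqrt B}\,x^\circ\|^2 .$$

Now fix a nonzero scene $f\in L^2([0,1]^2;\mathbb R^B)$, and let $x$ consist of its averages over the $n$ pixels. As $n\to\infty$, we have $\|x-L_{1/\sqrt B}x\|=o(\|x\|)$ (Section 5.6). E2E fitting therefore loses a fixed fraction of the motion energy, however fine the sensor. The restarted loop does not.

**Theorem 4.3.** *Fix $f,s,B,p,\alpha$ and $t$. Let $\sigma=0$ and $T\ge1+te^t/(1-\alpha)$. The restarted loop satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb E\|x^P_T-x\|^2}{\|x\|^2}\le8\min\Big\{\frac{\pi_t}{\mu},\;Ce^{-ct}\Big\}+8e^{-2t},$$
*where $c,C$ depend only on $s,B,p$, and*
$$\pi_t=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}e^{-t(1-\lambda(\xi))}\,d\xi .$$

No smoothness is assumed, and $B$ may far exceed the size of the receptive field. The number $\pi_t$ is the return probability of a continuous-time random walk whose steps are distributed according to $K$. The area $1/\pi_t$ covered by this walk replaces the area $R$ in Theorem 3.3.

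Relative error $\varepsilon$ is reached in total training time $tT$ polynomial in $1/\varepsilon$ and independent of $n$. The degree given by our proof depends on $s,B,p$ and is large.

With a wider filter, few outer iterations are needed. Let $\operatorname{MSE}(\hat x)=\mathbb E\|\hat x-x\|^2/(nB)$, and define the Sobolev class
$$\mathcal Q_\beta=\Big\{x:\sum_\xi(1+m|\xi|)^{2\beta}\|\mathcal Fx(\xi)\|^2\le nB\Big\}.$$

**Theorem 4.4.** *Let $\sigma=0$, $1/B\le p\le1/2$ and $B\ln^4n\le s^2\le n/16$. Set*
$$t=\Big(\frac{s^2}{B\ln^2n}\Big)^{3/2},\qquad T=1+\Big\lceil\frac{B\ln^2n}{1-\alpha}\Big\rceil .$$
*For every $\beta>0$, the following hold with constants depending only on $\beta$ and $\alpha$.*

1. *The restarted loop has $\sup_{\mathcal Q_\beta}\operatorname{MSE}(x^P_T)\le CBp\,(B\ln^4n/n)^\beta$.*
2. *Every decoder, with any distribution of masks, has $\sup_{\mathcal Q_\beta}\operatorname{MSE}\ge c(B/n)^\beta$.*
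3. *Every estimator covered by Theorem 4.2 has $\sup_{\mathcal Q_\beta}\operatorname{MSE}\ge c[(B/s^2)^3+(B/n)^\beta]$.*
4. *An E2E fit with pixel weights and weight decay has*
$$\sup_{\mathcal Q_\beta}\operatorname{MSE}\le CBp\,\big[(B\ln^2n/s^2)^3+(B\ln^2n/n)^\beta\big].$$

The bounds match up to logarithms for fixed $B$, and uniformly in $B$ when $p=1/B$. For fixed $B$ and $s\asymp\ln^2n$, the loop's error is $n^{-\beta}$ up to logarithms, while the E2E error is at least $c/\ln^{12}n$. Even with the best filter width, the E2E error is at least $cn^{-3}$.

## 5 Proofs

### 5.1 Preliminary results and definitions

**Lemma 5.1** (Matrix Chernoff bound [16]). *Let $X_j$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le r$ and $\sum_j\mathbb EX_j\succeq I$. Then $\sum_jX_j\succeq I/2$ with probability at least $1-de^{-1/(8r)}$.*

Let $S_j=\|D_j\|^2$. The matrix $P$ is block diagonal, with blocks $P_j=D_jD_j^\top/S_j$, read as zero when $S_j=0$.

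**Lemma 5.2.**

1. *The matrix $M=\mathbb EP_j$ has eigenvalue $p$ on $\mathbf 1$ and $\mu$ on $\mathbf 1^\perp$. Moreover, $\mu\le\min(p,1/B)$ and $p/\mu\le1+Bp/(1-p)$.*
2. *Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and the codes of $R$ fixed pixels. Then $\mathbb E\|\Pi v\|^2\ge(1-R/(B-1))\|v\|^2$ for every $v\perp\mathbf 1$.*

*Proof.* Both $M$ and $\mathbb E\Pi$ commute with all permutation matrices, so each is scalar on $\mathbf 1$ and on $\mathbf 1^\perp$. Part 2 follows from $\Pi\mathbf 1=0$ and $\operatorname{tr}\Pi\ge B-1-R$.

For part 1, the eigenvalues follow from $\mathbf 1^\top P_j\mathbf 1=S_j$ and $\operatorname{tr}M=1-(1-p)^B$. This trace is at most $\min(Bp,1)$, which gives $\mu\le p$ and then $\mu\le1/B$. The last inequality follows from $(1-p)^{B-1}\le1/(1+(B-1)p)$. ∎

In particular, if $1/B\le p\le1/2$, then $1+Bp/(1-p)\le3Bp$ and $\mu\ge1/(3B)$.

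**Lemma 5.3.** *The symbol of Section 4 satisfies:*

1. $\lambda(\xi)\ge c(1+s|\xi|)^{-3}$.
2. $n^{-1}\sum_\xi\min(1,t\lambda(\xi))\le Ct^{2/3}/s^2$ *for $t\ge1$.*
3. $1-\lambda(\xi)\ge c_0|\xi|^2$, *where $c_0>0$ depends only on $s$.*

*Proof.* Let $\rho_1=u*u$, so that $1-\rho_1(i)=\frac12\|u-u(\cdot-i)\|^2$. The unnormalized triangle has squared norm in $[2s^3/3,s^3]$, and its first difference has squared norm $2s$. Hence $1-\rho_1(i)\le3i^2/(2s^2)$.

For $0\le i\le s/2$, the triangle and its shift differ by $i$ at no fewer than $s/2$ points. Hence $1-\rho_1(i)\ge i^2/(4s^2)$ in this range. Since $\rho_1$ is nonincreasing in $|i|$ and vanishes for $|i|\ge2s-1$,
$$1-\frac{3\|j\|^2}{2s^2}\le\rho(j)\le e^{-c\|j\|^2/s^2},\qquad j\in\mathbb Z^2. \tag{2}$$

For an integer $q\ge1$, put $b=s/\sqrt q$. By (2), $\rho(j)^q\ge5/8$ when $\|j\|\le b/2$, so $\sum_j\rho(j)^q\ge cb^2$. Also, $\sum_j\|j\|^2\rho(j)^q\le Cb^4$. The symbol of $\rho^q$ is nonnegative, by the Schur product theorem. Using $\cos v\ge1-v^2/2$, it is also at least $cb^2-C|\xi|^2b^4$. It is therefore at least $c's^2/q$ whenever $q\ge C's^2|\xi|^2$.

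The arcsine series gives $\kappa=\rho/4+\sum_{i\ge1}a_i\rho^{2i}$, with $a_i\ge ci^{-3/2}$. The symbol of $\kappa$ is thus at least
$$cs^2\sum_{i\ge1+C's^2|\xi|^2}i^{-5/2}\ge cs^2(1+s|\xi|)^{-3}.$$
In particular, $cs^2\le\sum_j\kappa(j)\le8s^2$, where the upper bound uses $\kappa\le1/2$ and the size of its support. Part 1 follows.

Next, $\kappa(0)-\kappa(j)\le C\sqrt{1-\rho(j)}\le C\|j\|/s$. Fourier inversion gives, for integers $i\ge0$,
$$n^{-1}\sum_\xi\lambda(\xi)(1-\cos(i\xi_1))\le Ci/s^3.$$
For $\Omega\le\pi$, average over $0\le i<\lceil2\pi/\Omega\rceil$. By the geometric sum formula, the averaged cosine is at most $1/2$ when $|\xi_1|>\Omega$. Treating $\xi_2$ in the same way, we obtain
$$n^{-1}\sum_{|\xi|>\Omega}\lambda(\xi)\le C/(s^3\Omega).$$
This holds trivially for $\Omega>\pi$. Take $\Omega=t^{1/3}/s\ge1/m$. At most $Cn\Omega^2$ frequencies satisfy $|\xi|\le\Omega$, and part 2 follows.

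Part 3 holds because $\kappa\ge0$ everywhere and $\kappa>0$ at the four neighbors of the origin. ∎

### 5.2 Proofs of Theorem 3.1 and Corollary 3.2

The vector $\mathcal I_G(y)$ is the unique $v\in\operatorname{range}(GH^\top)$ with $Pv=H^\dagger y$. E2E gradient flow stays in $\operatorname{range}(KH^\top)$ and converges to a least-squares solution. This proves part 1.

Note that $x_1^G=H^\dagger y$. The warm-started outputs obey
$$x^P_\tau=x^P_{\tau-1}+W(H^\dagger y-Px^P_{\tau-1}),$$
so they lie in $\operatorname{range}(WH^\top)$. In the variable $W^{-1/2}x^P_\tau$, this is unit-step gradient descent for a consistent least-squares problem with matrix $PW^{1/2}$. That matrix has norm at most one, so the iteration converges. This proves part 2.

The restarted loop obeys
$$x^G_{\tau+1}=H^\dagger y+Q(I-(1-\alpha)A)x^G_\tau=x^G_\tau-(1-\alpha)QAx^G_\tau . \tag{3}$$
Since $0\prec A\prec I$, this is a contraction of $H^\dagger y+\ker H$. Its fixed point satisfies $QAx^G_\infty=0$, so it equals $\mathcal I_{A^{-1}}(y)$. Consequently $Qx^G_\infty=Qx^P_\infty$, and
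$$\Gamma^{-1}x^P_\infty=Ax^G_\infty=x^G_\infty-x^P_\infty=H^\dagger y-Px^P_\infty .$$
This proves (1).

We also record the rate. If $\langle e,Ae\rangle\ge a\|e\|^2$ on $\ker H$, then (3) gives
$$\|x^G_T-x^G_\infty\|\le e^{-(1-\alpha)a(T-1)}\|Qx^G_\infty\|. \tag{4}$$

For the corollary, let $e=x^G_\infty-x\in\ker H$. Then
$$\langle e,Ae\rangle=-\langle e,Ax\rangle\le e^{-t\lambda}\|e\|\|x\|.$$
Let $\lambda'<\lambda$ be the largest eigenvalue of $K$ on $\mathcal V^\perp$. Injectivity gives $\operatorname{dist}(e,\mathcal V)^2\ge\gamma\|e\|^2$ on $\ker H$, for some $\gamma>0$ independent of $t$. Thus $\langle e,Ae\rangle\ge\gamma e^{-t\lambda'}\|e\|^2$, and $\|e\|\le\gamma^{-1}e^{-t(\lambda-\lambda')}\|x\|$. ∎

### 5.3 Proof of Theorem 3.3

If $\hat x$ has kernel $G$, then $QG^{-1}\hat x=0$. Therefore
$$\|\hat x-x\|\ge\lambda_{\min}(G)\|QG^{-1}x\|. \tag{5}$$
By Lemma 5.2, $\mathbb EQ\succeq(1-p)I$. Concavity of $v\mapsto1-e^{-tv}$ gives $\operatorname{cond}(W)\le\operatorname{cond}(K)$. The first claim follows.

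For the second, $\hat x(j)$ is a linear combination of the at most $R$ codes $D_l$ with $K_0(j,l)\ne0$. For the corresponding projection $\Pi$, we have $\|\hat x(j)-x(j)\|\ge\|\Pi x^\circ(j)\|$. Apply Lemma 5.2 and sum over $j$. ∎

### 5.4 Proof of Theorem 3.4

Put $\Lambda=\Gamma^{-1}+P$ and $\Lambda_0=\Gamma^{-1}+\mu I=\mu F^{-1}$. Regard each $P_j$ as an operator on $\mathbb R^{nB}$. The matrices $\Lambda_0^{-1/2}P_j\Lambda_0^{-1/2}$ are independent, with norms at most $k_t/(\mu nB)$.

Split $\Lambda_0^{-1/2}\Gamma^{-1}\Lambda_0^{-1/2}$ into equal deterministic summands obeying the same bound. Since $\mathbb E\Lambda\succeq\Lambda_0$, Lemma 5.1 gives the stated probability for
$$\mathcal E=\{\Lambda\succeq\Lambda_0/2\}.$$
On this event, $\Lambda^{-1}\preceq2F/\mu\preceq2I/\mu$.

*Representation error.* Let $r=(I-F)x$. Since $\Gamma^{-1}Fx=\mu r$,
$$\Lambda^{-1}Px-x=\Lambda^{-1}Pr-(I+\mu\Lambda^{-1})r .$$
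Because $P\preceq\Lambda$, we have $\|\Lambda^{-1/2}P\|\le1$. On $\mathcal E$, the right side therefore has norm at most $\sqrt{2/\mu}\,\|Pr\|+3\|r\|$. Using $\mathbb E\|Pr\|^2\le p\|r\|^2$ and $\mu\le p$,
$$\big(\mathbb E[\|\Lambda^{-1}Px-x\|^2\mathbf 1_{\mathcal E}]\big)^{1/2}\le(3+\sqrt2)\sqrt{p/\mu}\,\|(I-F)x\|. \tag{6}$$
The argument so far applies to any deterministic $\Gamma\succ0$.

*Noise.* Column $j$ of $H^\dagger$ is $D_j/S_j$, supported at pixel $j$. Moreover,
$$\mathbb E[S_j^{-1}\mathbf 1_{S_j>0}]\le2\,\mathbb E(S_j+1)^{-1}\le2/(Bp).$$
On $\mathcal E$, we have $\Lambda^{-2}\preceq(2/\mu)\Lambda^{-1}\preceq4F/\mu^2$. Hence
$$\mathbb E[\|\Lambda^{-1}H^\dagger z\|^2\mathbf 1_{\mathcal E}]\le\frac{8\sigma^2k_t}{\mu^2B^2p}. \tag{7}$$

*Convergence.* Recall that $A=(I+\Gamma)^{-1}$. On $\mathcal E$, every $e\in\ker H$ satisfies
$$\begin{aligned}\langle e,Ae\rangle&=\min_v\{\|e-v\|^2+\langle v,\Gamma^{-1}v\rangle\}\\&=\min_v\{\|e-Qv\|^2+\langle v,\Lambda v\rangle\}\ \ge\ \frac{\mu}{2+\mu}\|e\|^2 .\end{aligned}$$
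Apply (4) with $a=\mu/3$. Since $\|W\|\le1$ and $\|Qx^G_\infty\|\le\|x^P_\infty\|$,
$$\|x^P_T-x\|\le2\|x^P_\infty-x\|+e^{-(1-\alpha)\mu(T-1)/3}\|x\|.$$
Combining this with (1), (6), (7) and Lemma 5.2 completes the proof. ∎

### 5.5 Proof of Theorem 4.2

Let $G$ be either kernel. For $0\le v\le1$, we have $(1-e^{-tv})/(1-e^{-t})\ge v$. By Lemma 5.3, the symbol of $G$ is therefore at least $c\|G\|(1+s|\xi|)^{-3}$. Rescale $G$ so that $\|G\|=1$, and put $\phi=G^{-1}x$.

If $B\le8$, use (5) together with $\mathbb E\|Q\phi\|^2\ge(1-\mu)\|\phi^\circ\|^2\ge\|x^\circ\|^2/2$. This gives the lower bound $cs^{-6}\|x^\circ\|^2$, which suffices.

Suppose that $B\ge9$, and let $h=\min(s,\lfloor\sqrt{(B-1)/2}\rfloor)\ge2$. We construct a smooth video in $\ker H$.

Choose $\lfloor m/h\rfloor^2$ disjoint $h\times h$ blocks. On block $b$, in local coordinates $0\le j_1,j_2<h$, put
$$\psi_b(j)=\sin^4(\pi j_1/h)\sin^4(\pi j_2/h),$$
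and extend $\psi_b$ by zero. Let $\Pi_b$ be the projection of Lemma 5.2 for the pixels of block $b$. Define
$$w_b=\sum_j\psi_b(j)\phi^\circ(j),\qquad v(j)=\sum_b\psi_b(j)\Pi_bw_b,\qquad Z=\sum_b\|\Pi_bw_b\|^2 .$$
Then $Hv=0$, and so
$$\langle G^{-1}v,\,x-\hat x\rangle=\langle v,\phi\rangle=Z. \tag{8}$$

The function $\sin^4(\pi\,\cdot)$, extended by zero outside $[0,1]$, is $C^3$. The third differences $\Delta_i^3\psi_b$ along either axis are thus $O(h^{-3})$. Each is supported on at most $4h^2$ pixels, and each pixel meets at most four of these supports. Hence $\|\Delta_i^3v\|^2\le Ch^{-4}Z$, while $\|v\|^2\le h^2Z$. Parseval's identity and $h\le s$ give
$$\|G^{-1}v\|^2\le C\Big(\|v\|^2+s^6\sum_{i=1}^2\|\Delta_i^3v\|^2\Big)\le Cs^6h^{-4}Z .$$
By (8), $\|\hat x-x\|^2\ge ch^4s^{-6}Z$. By Lemma 5.2, $\mathbb EZ\ge\frac12\sum_b\|w_b\|^2$.

It remains to position the blocks. For $|\xi|\le1/h$,
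$$\Big|\sum_j\psi_b(j)e^{\mathrm i\xi\cdot j}\Big|\ge\cos(1)\sum_j\psi_b(j)\ge ch^2.$$
There are at least $n/(4h^2)$ blocks. By Parseval's identity, the average of $\sum_b\|w_b\|^2$ over all $n$ translates of the block system is at least
$$ch^2\|L_{1/h}\phi^\circ\|^2\ge ch^2\|L_{1/\sqrt B}\,x^\circ\|^2.$$
Choose a translate achieving at least the average. This choice does not involve the masks. The theorem follows because $(h/s)^6\ge c\min(1,B/s^2)^3$. ∎

### 5.6 Proof of Theorem 4.3

*A dual bound.* Put $\Phi=e^{-t(I-K)}=e^{-t}A^{-1}\preceq I$ and $e=x^G_\infty-x\in\ker H$. The fixed-point equation gives $\langle e,\Phi^{-1}(x+e)\rangle=0$. For every $v\in\operatorname{range}(H^\top)$, it follows that
$$\langle e,\Phi^{-1}e\rangle=\langle e,v-\Phi^{-1}x\rangle.$$
By the Cauchy–Schwarz inequality,
$$\|e\|\le\|\Phi^{-1/2}e\|\le\|\Phi^{1/2}(v-x)\|+\|\Phi^{-1}x-x\|. \tag{9}$$

Viewed as a step function, $x$ converges to $f$ in $L^2$. The operator $K$ averages shifts by at most $2s$ pixels. Continuity of translation in $L^2$ therefore gives $\|(I-K)x\|=o(\|x\|)$. Hence
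$$\|\Phi^{-1}x-x\|\le(e^t-1)\|(I-K)x\|=o(\|x\|).$$
By Lemma 5.3(3), also $\|x-L_{1/\sqrt B}x\|=o(\|x\|)$, as asserted in Section 4. We now make two choices of $v$ in (9).

*First choice.* Let $v(j)=P_jM^{-1}x(j)$. These vectors are independent, with mean $x(j)$ and second moment $\langle x(j),M^{-1}x(j)\rangle\le\|x(j)\|^2/\mu$. The diagonal blocks of $\Phi$ converge to $\pi_tI_B$. Thus
$$\mathbb E\|\Phi^{1/2}(v-x)\|^2\le(\pi_t/\mu+o(1))\|x\|^2. \tag{10}$$

*Second choice.* Let $\nu=p(1-p)^{B-1}$, fix an integer $q\ge1$, and put $\ell=\lceil2q/\nu\rceil\le3q/\nu$. Take $\lfloor m/\ell\rfloor^2$ disjoint $\ell\times\ell$ blocks. Let $\tilde x$ equal the spatial average of $x$ on each block, and zero elsewhere. Then $\|\tilde x\|\le\|x\|$. Since the blocks shrink and the uncovered area vanishes, $\|\tilde x-x\|=o(\|x\|)$.

Fix a frame $i$. Call a block *good* if each of its first $q$ rows contains at least $q$ pixels whose code is the $i$th unit vector. By the scalar Chernoff bound, a block is bad with probability at most $qe^{-q/4}$.

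For any $q$ distinct integer nodes in $[1,\ell]$, the absolute values of the Lagrange basis polynomials sum, at any point of $[1,\ell]$, to at most
$$\sum_{k=1}^q\frac{\ell^{q-1}}{(k-1)!\,(q-k)!}=\frac{(2\ell)^{q-1}}{(q-1)!}\le(6e/\nu)^q .$$
On a good block $b$, select the first $q$ suitable pixels in each of the first $q$ rows. Interpolate within each row, then across the rows, and sum over the block. This yields weights $\gamma_b$, supported on the selected pixels, such that
$$\sum_j\gamma_b(j)\,r(j)=\sum_{j\in b}r(j),\qquad \|\gamma_b\|_1\le\ell^2(6e/\nu)^{2q},$$
for every polynomial $r$ of total degree less than $q$. On a bad block, set $\gamma_b=0$.

Let $Y_b(\xi)=\sum_{j\in b}(\gamma_b(j)-1)e^{-\mathrm i\xi\cdot j}$, in local coordinates. These functions are i.i.d. across blocks. On a good block, Taylor expansion about the center gives
$$|Y_b(\xi)|\le2\ell^2(6e/\nu)^{2q}\frac{(\ell|\xi|)^q}{q!}\le2\ell^2(C_1|\xi|)^q,\qquad C_1=108e^3/\nu^3 .$$
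On a bad block, $|Y_b|\le\ell^2$.

Choose $q=\lfloor c_0t/C_1^2\rfloor$, and assume for now that $q\ge1$. Then
$$\sup_{a\ge0}e^{-c_0ta^2}(C_1a)^{2q}=\Big(\frac{C_1^2q}{ec_0t}\Big)^q\le e^{-q}.$$
By Lemma 5.3(3),
$$\sup_\xi e^{-t(1-\lambda(\xi))}\,\mathbb E|Y_b(\xi)|^2\le5\ell^4qe^{-q/4}. \tag{11}$$

Let $a_b$ be the value of frame $i$ of $\tilde x$ on block $b$, and let $o_b$ be the origin of that block. Define frame $i$ of $v$ to be $\sum_ba_b\gamma_b$, and do this for every $i$. Each $v(j)$ is then a multiple of $D_j$, so $v\in\operatorname{range}(H^\top)$.

Frame $i$ of $v-\tilde x$ has Fourier transform $n^{-1/2}\sum_ba_be^{-\mathrm i\xi\cdot o_b}Y_b(\xi)$. Splitting into variance and squared mean bounds its second moment by
$$\mathbb E|Y_b(\xi)|^2\cdot\frac1n\Big(\sum_ba_b^2+\Big|\sum_ba_be^{-\mathrm i\xi\cdot o_b}\Big|^2\Big).$$
The second factor sums over $\xi$ to $2\sum_ba_b^2$. Summing also over frames gives $2\|\tilde x\|^2/\ell^2$. By (11),
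$$\mathbb E\|\Phi^{1/2}(v-\tilde x)\|^2\le10\ell^2qe^{-q/4}\|x\|^2\le Ce^{-ct}\|x\|^2. \tag{12}$$
If $q=0$, then $t$ is bounded, and the final bound holds with $v=0$ after enlarging $C$.

*Completing the proof.* By (9), (10) and (12),
$$\limsup_{n\to\infty}\mathbb E\|e\|^2/\|x\|^2\le\min\{\pi_t/\mu,\,Ce^{-ct}\}.$$
Inequality (4), with $a=e^{-t}$, gives $\|x^G_T-x\|\le2\|e\|+e^{-t}\|x\|$. Finally, $x^P_T-x=W(x^G_T-x)-Ax$, and $\|Ax\|=(e^{-t}+o(1))\|x\|$. Therefore
$$\|x^P_T-x\|\le2\|e\|+(2e^{-t}+o(1))\|x\|.$$
Squaring and taking expectations proves the theorem. ∎

### 5.7 Proof of Theorem 4.4

*Part 1.* The symbol of $F$ is at most $1-e^{-t\lambda}\le\min(1,t\lambda)$. Lemma 5.3(2) gives $k_t/(nB)\le C/(B\ln^2n)$. Since $\mu\ge1/(3B)$ and $B\le n$,
$$\Pr(\mathcal E^c)\le n^2e^{-c\ln^2n}.$$
The two terms in the middle expression of (3) are orthogonal. Hence $\|x^P_T\|^2\le\|x^G_T\|^2\le T\|x\|^2$ for every mask, and $\mathcal E^c$ contributes $O(n^{-\beta})$ to the MSE. The last term of Theorem 3.4 is at most $e^{-(\ln^2n)/9}$, so it also contributes $O(n^{-\beta})$.

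Let $\Omega=1/(\sqrt B\ln^2n)$, so that $s\Omega\ge1$. For $|\xi|\le\Omega$, Lemma 5.3(1) gives $t\lambda(\xi)\ge c\ln^3n$. At these frequencies, the symbol of $I-F$ is at most $e^{-t\lambda}/\mu\le3ne^{-c\ln^3n}$. At all others, it is at most one. Thus
$$\delta_t^2\le(m\Omega)^{-2\beta}+O(n^{-\beta})\qquad\text{on }\mathcal Q_\beta.$$
Theorem 3.4 now gives the claim.

*Part 2.* Let $\mathcal V$ be the space of real videos with frequencies $|\xi|\le9/\sqrt B$. Its dimension is at least $\min(nB,81n/(4\pi^2))\ge2n$. Its sphere of squared radius $r^2=nB(1+9\sqrt{n/B})^{-2\beta}$ lies in $\mathcal Q_\beta$.

Draw $x$ uniformly from this sphere, and condition on the masks. The component of $x$ in $\mathcal V\cap\ker H$ has expected squared norm at least $r^2/2$. Reversing its sign preserves both $y$ and the law of $x$. Every decoder therefore has expected squared error at least $r^2/2$.

*Part 3.* Apply Theorem 4.2 to a spatially constant video with $x=x^\circ$ and $\|x\|^2=nB$. Combine the result with part 2.

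*Part 4.* Minimize
$$\|H^\dagger(y-Hg_\theta)\|^2+(\mu/t)\|\theta-\theta_0\|^2 .$$
The output is $\hat x=(\Gamma^{-1}+P)^{-1}Px$, now with $\Gamma=tK/\mu$, so (6) applies. The corresponding $F$ has symbol $t\lambda/(1+t\lambda)\le\min(1,t\lambda)$, so the probability bound of part 1 is unchanged. Comparing the objective with its value at $\theta_0$ gives $\|\hat x\|^2\le(t/\mu)\|x\|^2$. Hence $\mathcal E^c$ again contributes $O(n^{-\beta})$.

Put $\Omega'=t^{1/3}/s=1/(\sqrt B\ln n)$. By Lemma 5.3(1), the symbol of $I-F$ is at most $C/t+C\min(1,|\xi|/\Omega')^3$. On $\mathcal Q_\beta$, therefore,
$$\frac{\|(I-F)x\|^2}{nB}\le Ct^{-2}+C(m\Omega')^{-2\min(\beta,3)} .$$
Since $(m\Omega')^{-6}\le t^{-2}$, inequality (6) gives the claim. ∎

## 6 Conclusion

End-to-end and iterative fitting of one untrained network define different priors, even when every training problem is convex. Restarting exponentiates the tangent kernel. For the standard convolutional generator, this removes the error floor, the receptive-field limit on the number of frames, and the saturation of end-to-end fitting.

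Our results concern the tangent regime. They do not cover feature learning, coordinatewise adaptive optimizers, or the auxiliary measurement loss of [1]. Section 4 also uses translation invariance, which strided networks satisfy only partially. How much of the empirical gap in [1] is due to this mechanism remains open, and could be tested by comparing restarted and warm-started runs.
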